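# On Stability in the Mean of M-stationary Points: An Implicit Function Theorem without Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract** Stationary points of a parameterized mathematical program with complementarity constraints (MPCC) may admit no continuous selection, even for a strongly convex objective and linearly independent constraints. We show that one random draw can restore Lipschitz stability. A solution is *stable in the mean* if a random rule, using finitely many Lipschitz branches, returns an exact solution for every nearby parameter and is Lipschitz in expectation. We prove an implicit function theorem of Robinson's type for this property. For polyhedral inclusions with a finite-valued linearization, such as M-stationarity conditions, we obtain a finite test that is sufficient and, under a surjectivity assumption, necessary. Local minimizers of MPCCs are stable in the mean if no critical reduced Hessian is positive semidefinite and singular, provided that the active gradients are independent, or that the constraint Jacobian is constant and the feasible set map has the Aubin property. For local minimizers of semialgebraic functions we characterize a uniform version of the property by a gap in the quadratic growth modulus.

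**Keywords** Mathematical programs with complementarity constraints · M-stationarity · Implicit function theorem · Random selections · Isolated calmness

**Mathematics Subject Classifications (2010)** 90C31 · 90C33 · 49K40

## 1 Introduction

In [3], Červinka, Outrata and Pištěk studied how the M-stationary points of an MPCC depend on a parameter and gave criteria for isolated calmness and the Aubin property. Their motivation was a producer in an electricity market who has to guess the bids of his rivals and treats the guess as a parameter. Weaker sufficient conditions for the Aubin property of implicit multifunctions were found in [6]. Strong stability of C- and M-stationary points was studied in [17, 8].

The classical models for such results are strong regularity [16] and tilt stability [15], both of which include local uniqueness. The Aubin property often forces uniqueness too. This is so for generalized equations over polyhedral convex sets [4] and over $C^2$-cone reducible convex sets [12], and at local minimizers of definable, prox-regular, subdifferentially continuous functions [14]. In MPCCs, however, a minimizer may split into several, which then appear and vanish as the parameter moves. No continuous choice among them need exist. Isolated calmness still bounds the distance to the reference solution, but it does not compare the solutions for two perturbed parameters.

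In this paper we let the decision maker draw a random seed $\theta$ once and then use a fixed rule $s(p,\theta)$. The rule must return an exact solution for every $p$ and $\theta$, and it must satisfy
$$\mathbb E\,|s(p,\theta)-s(p',\theta)|\le \ell\,|p-p'|. \tag{1}$$
It has no memory of earlier parameters. By (1), the expectation of any Lipschitz function of the decision is Lipschitz in the guess. We obtain the following results.

1. Among rules with finitely many Lipschitz branches, (1) has a geometric characterization (Theorem 1) and is preserved under nonlinear perturbations in the sense of Robinson (Theorem 2).
2. For polyhedral inclusions with a finite-valued linearization, such a rule exists if the linearization has a lower semicontinuous submapping through the origin. This is a finite test, and it is necessary when the full Jacobian is surjective (Theorem 3).
3. Strict local minimizers of an MPCC admit such a rule under a second-order condition that requires neither convexity nor strict complementarity. The constraints must either have independent active gradients, or have a constant Jacobian and a feasible set map with the Aubin property (Theorem 4).
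4. Under a proximal covering condition, local minimizers can be selected with $\ell$ linear in the number of branches, which is the best possible order (Theorem 5). This yields an exact criterion for semialgebraic functions. In particular, at a local minimizer, isolated calmness of the inverse subdifferential on a neighborhood implies stability in the mean under smooth perturbations of the objective (Theorem 6).

Inequality (1) is the Lipschitz continuity under shared randomness that Kumabe and Yoshida [9] introduced for approximation algorithms on graphs. The proof of Theorem 5 borrows the coordinatewise monotonicity argument for perturbed leaders from [18]. There one minimizes a randomly tilted objective, whereas our random perturbation is built so that the output solves the original problem. Randomizing at all scales is familiar from Lipschitz extension [11], and pruning a multifunction to a core is familiar from selection theory for convex-valued maps [13, 5]. Isolated calmness on a neighborhood was studied in [7].

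The paper is organized as follows. Section 2 states the problem. Section 3 contains the general theory, which Section 4 applies to stationarity maps. Section 5 gives the quantitative bound and the semialgebraic criterion.

We write $|\cdot|$ for the Euclidean norm and $\mathbb B(p,r)$ for a closed ball. The symbols $N_C$, $D^*$ and $\partial$ denote the limiting normal cone, coderivative and subdifferential. A multifunction $R$ is *lower semicontinuous (lsc)* if, whenever $w\in R(\pi)$ and $\pi_j\to\pi$, there are $w_j\in R(\pi_j)$, for large $j$, with $w_j\to w$. Empty values are allowed. A set is *semilinear* if it is a finite union of sets given by finitely many affine equations and strict or nonstrict affine inequalities. Standard facts on semialgebraic sets are taken from [1]. All parameters are finite-dimensional.

## 2 Problem Statement and Preliminaries

With $z=(x,y)$ and $C^2$ data $f,F$, consider the MPCC
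$$\text{minimize } f(p,z)\quad\text{subject to}\quad 0\in F(p,z)+N_{\mathbb R^m_+}(y). \tag{2}$$
As in [3], its M-stationarity conditions for $w=(x,y,\nu)$ take the form
$$\Psi(p,w)\in\Lambda, \tag{3}$$
where
$$\Psi=\big(\nabla_xf+(\nabla_xF)^\top\nu,\ y,\ -F,\ \nu,\ -\nabla_yf-(\nabla_yF)^\top\nu\big),\qquad \Lambda=\{0\}\times\operatorname{Gph}D^*N_{\mathbb R^m_+}.$$
Here $\Psi$ is $C^1$ and $\Lambda$ is a finite union of convex polyhedra.

**Definition 1** A *random selection* of $S:P\rightrightarrows\mathbb R^n$ is a map $s(p,\theta)$, measurable in a random variable $\theta$, with $s(p,\theta)\in S(p)$ for all $p$ and $\theta$. It is *Lipschitz in the mean* if (1) holds for some $\ell$. It has *branches* $z_1,\dots,z_N$ if these are Lipschitz maps and $s(p,\theta)\in\{z_1(p),\dots,z_N(p)\}$ always.

The multifunction $S$ is *stable in the mean* at $(\bar p,\bar w)$ if, near $\bar p$, it has a random selection that is Lipschitz in the mean and has finitely many branches, all equal to $\bar w$ at $\bar p$.

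We usually omit $\theta$. The necessity proofs in Theorems 3, 4 and 6 use only (1) and $s(\bar p)=\bar w$, so those statements do not depend on the requirement of finitely many branches.

*Example 1* Minimize $(x-p_1)^2+(y-p_2)^2$ subject to $0\le x\perp y\ge0$. For $p_1=p_2$ this is [3, Example 6]. The M-stationary points are $(p_1,0)$ if $p_1\ge0$, $(0,p_2)$ if $p_2\ge0$, and the origin if $p_1,p_2<0$.

Consider the segment $p=r(t,1-t)$, $t\in[-1,2]$, with $r>0$. Only the second point exists for $t<0$, and only the first for $t>1$. In between, they are at least $r/\sqrt2$ apart. Hence there is no continuous selection near $p=0$.

Now let $\theta$ be uniform on $(0,1]$. For $p_1,p_2>0$ choose $(p_1,0)$ if $\theta(p_1+p_2)\le p_1$ and $(0,p_2)$ otherwise. For all other $p$ choose the global minimizer. Jumps of order $|p|$ occur with probability of order $|p-p'|/|p|$, so (1) holds.

No higher moment can be used in (1). Divide the segment into $j$ equal parts, with $j$ large. On one of them any random selection jumps by at least $r/2$ with probability at least $1/j$. For $q>1$ the $L^q$-norm of this increment is not $O(1/j)$.

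We will use the following sampling rule. Given weights $\omega_1,\dots,\omega_q\ge0$ with sum $\Omega>0$ and $\theta$ uniform on $(0,1]$, pick the least $j$ with $\theta\Omega\le\omega_1+\dots+\omega_j$. The picked index has positive weight. Comparing the normalized partial sums shows that two weight vectors with the same $\theta$ satisfy
$$\mathbb P(\text{the picks differ})\le 2q\,\|\omega-\omega'\|_1/\Omega. \tag{4}$$

## 3 Random Selections of Implicit Multifunctions

In the next definition a node represents a cluster of candidate solutions. One must be able to commit to a subcluster that remains valid on a parameter ball proportional to the size of the cluster.

**Definition 2** A *selection tree* for $S:P\rightrightarrows\mathbb R^n$ consists of a finite rooted tree, a constant $c>0$ and, for each node $\alpha$, a Lipschitz map $z_\alpha:P\to\mathbb R^n$ and a set $U_\alpha\subset P$, with $U_\alpha=P$ at the root. Let $D_\alpha(p)$ be the maximum of $|z_\beta(p)-z_\alpha(p)|$ over $\beta=\alpha$ and all descendants $\beta$ of $\alpha$. For every $p\in U_\alpha$ we require:

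- (T1) if $D_\alpha(p)=0$, then $z_\alpha(p)\in S(p)$;
- (T2) if $D_\alpha(p)>0$, then $\alpha$ has a child $\beta$ with $P\cap\mathbb B(p,cD_\alpha(p))\subset U_\beta$.

**Theorem 1** *A multifunction has a selection tree if and only if it has a random selection that is Lipschitz in the mean and has finitely many branches. The maps of the tree and the branches can be taken to be the same.*

*Proof* In both directions let $L>0$ be a common Lipschitz constant of the maps, and put $\delta=|p-p'|$.

Suppose that a tree is given. Attach independent uniform variables $\theta_\alpha$ to its nodes and start at the root. At a node $\alpha$ with $p\in U_\alpha$, stop and return $z_\alpha(p)$ if $D_\alpha(p)=0$. Otherwise use $\theta_\alpha$ to sample a child with the weights
$$\omega_\beta(p)=\min\{\operatorname{dist}(p,P\setminus U_\beta),\ cD_\alpha(p)\}.$$
These weights are Lipschitz in $p$, and their sum is at least $cD_\alpha(p)$ by (T2). The picked child satisfies $p\in U_\beta$. The procedure therefore ends, by (T1), with a point $s(p)\in S(p)$.

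Let $\alpha$ be the last node common to the runs for $p$ and $p'$. Then
$$|s(p)-s(p')|\le 2D_\alpha(p)+L\delta.$$
If one run stops at $\alpha$, then $D_\alpha(p)\le2L\delta$. Otherwise the runs pick different children of $\alpha$. By (4) this has probability at most $C\delta/D_\alpha(p)$, with $C$ independent of $p,p'$. Summing over the finitely many nodes gives (1).

Conversely, let $s$ satisfy (1) with $\ell>0$ and have branches $z_1,\dots,z_N$. For a nonempty $J\subset\{1,\dots,N\}$, put $Z_J(p)=\{z_\sigma(p)\mid\sigma\in J\}$. Let $d_p(J)$ be the diameter of this set, and let $g_p(J)$ be its distance from the points with indices outside $J$, infinite if there are none. Put $m_p(J)=\mathbb P(s(p)\in Z_J(p))$.

The nodes are the strictly decreasing chains $\{1,\dots,N\}=J_1\supset\dots\supset J_j$ of nonempty sets. For a chain ending in $J=J_j$, put $b_j=4^{-j}/N$, $z_\alpha=z_{\min J}$ and
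$$U_\alpha=\{p\mid g_p(J)>b_jd_p(J),\ m_p(J)>b_j\}.$$
Then $d_p(J)/2\le D_\alpha(p)\le d_p(J)$, and (T1) follows from $m_p(J)>0$.

Let $p\in U_\alpha$ and $d=d_p(J)>0$. The graph on $J$ that joins points at distance less than $d/N$ is disconnected. So $J$ splits into two parts at distance at least $d/N$. One part $J'$ has $m_p(J')>b_j/2$, and it also has $g_p(J')>b_jd$.

Put $c=\min\{b_N/(4L),\,b_N^2/(8\ell)\}$ and let $\delta\le cd$. Then $g_{p'}(J')>b_jd/2$ and $d_{p'}(J')\le2d$. If $s(p)\in Z_{J'}(p)$ but $s(p')\notin Z_{J'}(p')$, then $|s(p)-s(p')|\ge b_jd/2$. By (1) this has probability at most $2\ell\delta/(b_jd)\le b_j/4$. Thus $m_{p'}(J')>b_{j+1}$, and (T2) holds. □

A fixed point argument cannot be applied to $s$ directly, because $s(\cdot,\theta)$ is discontinuous. It can be applied to the tree.

**Theorem 2** (Implicit function theorem) *Let $\Sigma:\mathbb R^k\rightrightarrows\mathbb R^n$ be stable in the mean at $(0,\bar w)$. Then there is $\varepsilon>0$ with the following property. If $h(\bar p,\bar w)=0$ and, near $(\bar p,\bar w)$, the map $h$ is Lipschitz and has Lipschitz constant $\varepsilon$ in $w$, then*
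$$S(p)=\{w\mid w\in\Sigma(h(p,w))\}$$
*is stable in the mean at $(\bar p,\bar w)$.*

*Proof* Take a selection tree for $\Sigma$ near $0$, with constant $c$, sets $V_\alpha$ and $\kappa$-Lipschitz maps $\zeta_\alpha$ satisfying $\zeta_\alpha(0)=\bar w$. Put $\varepsilon=\min\{1/(2\kappa),c/4\}$, and let $K>0$ be a Lipschitz constant of $h$ in $p$.

For $p$ near $\bar p$, the map $w\mapsto\zeta_\alpha(h(p,w))$ is a contraction of a small ball around $\bar w$. Its fixed point $z_\alpha(p)$ is $2\kappa K$-Lipschitz in $p$, and $z_\alpha(\bar p)=\bar w$. The map $\pi_\alpha(p)=h(p,z_\alpha(p))$ is $2K$-Lipschitz. We show that the maps $z_\alpha$ and the sets $U_\alpha=\{p\mid\pi_\alpha(p)\in V_\alpha\}$ form a selection tree for $S$.

Fix $p\in U_\alpha$ and write $D=D_\alpha(p)$. For every descendant $\beta$,
$$|z_\beta-\zeta_\beta(\pi_\alpha)|\le\kappa|\pi_\beta-\pi_\alpha|\le\tfrac12|z_\beta-z_\alpha|.$$
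Hence the corresponding quantity of the original tree at $\pi_\alpha(p)$ lies in $[D/2,3D/2]$. If $D=0$, then $z_\alpha=\zeta_\alpha(\pi_\alpha)\in\Sigma(\pi_\alpha)$, which is (T1).

If $D>0$, there is a child $\beta$ such that $V_\beta$ contains the relative ball of radius $cD/2$ around $\pi_\alpha(p)$. For $|p'-p|\le cD/(8K)$ we have
$$|\pi_\beta(p')-\pi_\alpha(p)|\le2K|p'-p|+\varepsilon D\le cD/2,$$
so $p'\in U_\beta$. This is (T2), and Theorem 1 applies. □

The next lemma supplies the linearized maps to which we apply Theorem 2.

**Lemma 1** *Let $\Sigma$ be defined on a box $\Pi\subset\mathbb R^k$ with $0$ in its interior, and let it have a semilinear graph and finite values. If there is an lsc multifunction $R\subset\Sigma$ near $0$ with $\bar w\in R(0)$, then $\Sigma$ is stable in the mean at $(0,\bar w)$.*

*Proof* Shrink $\Pi$ so that $R$ is lsc on it. The graph of $\Sigma$ is a finite union of graphs of affine maps over relatively open convex polyhedra. Let $\mathcal A$ be the set of these affine maps. Triangulate $\Pi$ compatibly with the origin, these polyhedra and the sets $\{a=a'\}$ for $a,a'\in\mathcal A$. On each relatively open simplex $\Delta$, the relations $a(\pi)\in\Sigma(\pi)$ and $a(\pi)=a'(\pi)$ then hold either everywhere or nowhere.

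Call a pair $(\Delta,a)$ *retained* if $a(\pi)\in R(\pi)$ for some $\pi\in\Delta$. Approaching this $\pi$ from a larger simplex and using lower semicontinuity, we obtain:

$(*)$ if $(\Delta,a)$ is retained and $\Delta$ is a face of $\Delta'$, then some retained pair $(\Delta',a')$ has $a'=a$ on $\Delta$.

Fix a retained pair $(\Delta_1,a_1)$ with $\Delta_1=\{0\}$ and $a_1(0)=\bar w$. The nodes of our tree are the sequences $(\Delta_1,a_1),\dots,(\Delta_j,a_j)$ of retained pairs in which $\Delta_{i+1}$ arises from $\Delta_i$ by adding one vertex and $a_{i+1}=a_i$ on $\Delta_i$. For such a node put $z_\alpha=a_j$, so that $z_\alpha(0)=\bar w$.

Let $t_v(\pi)$ be the barycentric coordinate of $\pi$ at the vertex $v$. These functions are Lipschitz on $\Pi$. Let $T_\alpha(\pi)$ be the sum of $t_v(\pi)$ over the vertices not belonging to $\Delta_j$, and put $\gamma_j=4^{-j}/k$. On the neighborhood $P=\{t_0>1/2\}$ of the origin define
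$$U_\alpha=\{\pi\mid t_v(\pi)>\gamma_jT_\alpha(\pi)\text{ for all vertices }v\text{ of }\Delta_j\}.$$
At the root this set is all of $P$.

Let $\pi\in U_\alpha$ and $T=T_\alpha(\pi)$. Then $\Delta_j$ is a face of the open simplex $\Delta'$ containing $\pi$. By $(*)$, either $\alpha$ or one of its descendants ends in $\Delta'$, and the value of that node at $\pi$ lies in $\Sigma(\pi)$. This proves (T1).

All descendants agree with $a_j$ at the vertices of $\Delta_j$. Hence $D_\alpha(\pi)\le MT$ for a constant $M$. If $D_\alpha(\pi)>0$, some vertex of $\Delta'$ outside $\Delta_j$ has coordinate at least $T/k$. Add this vertex and use $(*)$ to obtain a child $\beta$.

If $\sum_v|t_v(\pi')-t_v(\pi)|\le\gamma_jT/2$, then all vertices of the new simplex have $t_v(\pi')>\gamma_jT/2$, while $T_\beta(\pi')\le2T$. Thus $\pi'\in U_\beta$, which proves (T2). Theorem 1 completes the proof. □

The hypothesis on $R$ can be checked in finitely many steps. Start with all pairs $(\Delta,a)$ such that $a$ selects $\Sigma$ on $\Delta$, and repeatedly delete pairs that violate $(*)$. The remaining pairs define the largest lsc submapping of $\Sigma$.

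Unlike continuous selections, random selections can always be glued.

**Corollary 1** *Let $P$ be compact. If for every $p\in P$ the multifunction $S$ is stable in the mean at some $(p,w)$, then $S$ has a random selection on all of $P$ that is Lipschitz in the mean.*

*Proof* Cover $P$ by finitely many open balls carrying local selections, and take a subordinate Lipschitz partition of unity. Sample one ball with these weights, using an independent variable, and apply its selection. The local selections are bounded, so (4) gives (1). □

## 4 Qualitative Stability of Stationarity Maps

Let $S(p)$ be the solution set of (3), where now $\Psi$ is any $C^1$ map into $\mathbb R^k$ and $\Lambda$ is any finite union of convex polyhedra. Fix $\bar w\in S(\bar p)$. Let $T$ be the tangent cone to $\Lambda$ at $\bar\Psi=\Psi(\bar p,\bar w)$, and put $A=\nabla_w\Psi(\bar p,\bar w)$. The linearization of $S$ is
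$$\Sigma(\pi)=\{w\mid \pi+Aw\in T\}.$$
The isolated calmness criterion of [3, Theorem 2] reads $\Sigma(0)=\{0\}$. We assume that all values of $\Sigma$ are finite. If $T$ is the union of the convex polyhedral cones $T_j$, this means that $Aw\in\operatorname{span}T_j$ implies $w=0$ for each $j$.

**Theorem 3** *Let $\Sigma$ have finite values. If there is an lsc multifunction $R\subset\Sigma$ near $0$ with $0\in R(0)$, then $S$ is stable in the mean at $(\bar p,\bar w)$. The converse holds whenever $\nabla\Psi(\bar p,\bar w)$ is surjective.*

*Proof* Near the origin, $\Lambda-\bar\Psi$ coincides with $T$. So (3) is locally equivalent to $w-\bar w\in\Sigma(h(p,w))$, where
$$h(p,w)=\Psi(p,w)-\bar\Psi-A(w-\bar w).$$
The Lipschitz constant of $h$ in $w$ tends to zero as the neighborhood of $(\bar p,\bar w)$ shrinks. Lemma 1 and Theorem 2 give the first assertion.

For the converse, put $s_t(q)=(s(\bar p+tq)-\bar w)/t$. These random maps satisfy (1) and vanish at $q=0$. Their laws are therefore tight for each $q$, and equi-Lipschitz in $q$ when tested against Lipschitz functions. By a diagonal argument, along some sequence $t\downarrow0$ they converge weakly for every $q$ to a weakly continuous family of probability measures $\mu_q$. The map $q\mapsto\operatorname{supp}\mu_q$ is then lsc, and its value at $0$ is $\{0\}$.

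Put $B=\nabla_p\Psi(\bar p,\bar w)$. Each $w\in\operatorname{supp}\mu_q$ is a limit of values of $s_t(q)$, so $Bq+Aw\in T$. By surjectivity we may write $\pi=Bq(\pi)+Aw(\pi)$ with linear maps $q(\cdot)$ and $w(\cdot)$. Then $R(\pi)=\operatorname{supp}\mu_{q(\pi)}-w(\pi)$ is as required. □

Theorem 3 also applies to equilibria that do not come from a single optimization problem.

**Corollary 2** *Let $\bar w$ solve $0\in G(\bar p,w)+N_C(w)$, where $G$ is $C^1$ and $C$ is a convex polyhedron. Let $K$ be the critical cone and $M=\nabla_wG(\bar p,\bar w)$. Suppose that $\pi\in Mw+N_K(w)$ has finitely many solutions for each $\pi$, and that the zero $w=0$ of $w-\operatorname{proj}_K(w-Mw)$ has nonzero topological index. Then the solution map is stable in the mean at $(\bar p,\bar w)$.*

*Proof* Take $\Psi=(w,-G)$ and $\Lambda=\operatorname{Gph}N_C$, so that $T=\operatorname{Gph}N_K$ [4]. The set $\Sigma(\pi_1,\pi_2)$ is finite and consists of the zeros of
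$$w\mapsto\pi_1+w-\operatorname{proj}_K(\pi_1+w+\pi_2-Mw).$$
By homotopy invariance and additivity of the degree, the zeros of nonzero index form an lsc submapping. □

We now select local minimizers of (2). Let $\bar z$ be a local minimizer for $\bar p$, and regard the functions $y_i$ and $F_i$ as constraints. We assume one of the following.

- (a) The gradients in $z$ of the constraints active at $(\bar p,\bar z)$ are linearly independent.
- (b) $F(p,z)=Mz+b(p)$, and the map $u\mapsto\{z\mid 0\in F(\bar p,z)+u+N_{\mathbb R^m_+}(y)\}$ has the Aubin property around $(0,\bar z)$.

Condition (a) holds if $\nabla_xF$ is surjective, as is assumed for the reduced stationarity map in [3]. The Aubin property in (b) holds if $\nabla_yF$ is a P-matrix. In case (b) the multipliers need not be unique.

Let $H$ be the Hessian in $z$ of the Lagrangian at $(\bar p,\bar z)$. In case (a) it is formed with the unique multipliers, and in case (b) it is $\nabla^2_{zz}f$. For a set $I$ of active constraints, let $E_I$ be the subspace orthogonal to their gradients. Call $I$ *critical* if it contains $y_i$ or $F_i$ for each $i$ and $\nabla_zf(\bar p,\bar z)\perp E_I$. Our second-order condition is:

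(Q) There is no critical $I$ for which $H$ is positive semidefinite and singular on $E_I$.

Negative eigenvalues and vanishing multipliers are allowed. Condition (Q) holds for $H+t\,\mathrm{Id}$ for all but finitely many $t$.

**Theorem 4** *Let $\bar z$ be a local minimizer of (2) for $\bar p$, and assume (a) or (b). If (Q) holds, then the map assigning to $p$ the strict local minimizers of (2) is stable in the mean at $(\bar p,\bar z)$.*

*In case (a), condition (Q) is exact in the following sense. If it holds, it is inherited by all local minimizers near $\bar z$ of all objectives $C^2$-close to $f(\bar p,\cdot)$. If it fails, there are arbitrarily $C^2$-close objectives with strict local minimizers, arbitrarily close to $\bar z$, that are not stable in the mean under a suitable one-parameter $C^2$ perturbation of the objective.*

*Proof* In case (a), use the active constraints, completed by linear functions, as local coordinates. This change of variables is $C^2$ in $(p,z)$. The constraints become coordinate functions independent of $p$. The gradient of the objective at the reference point becomes the vector of multipliers, and its Hessian corresponds to $H$.

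In both cases we may thus assume that the feasible set is $\Omega(u(p))$, described by affine constraints with constant gradients and a shift $u(p)$ satisfying $u(\bar p)=0$. The map $\Omega$ has a closed graph and is lsc at all points of this graph near $(0,\bar z)$. In case (a) the shift is absent. Each $\Omega(u)$ is a finite union of convex polyhedra, called pieces, obtained by choosing which member of each complementarity pair vanishes.

Let $\bar g=\nabla_zf(\bar p,\bar z)$. For $(v,u)$ in a small box, let $\Sigma(v,u)$ be the set of local minimizers, in a small open box around $\bar z$, of
$$\langle\bar g-v,z\rangle+\tfrac12\langle H(z-\bar z),z-\bar z\rangle\quad\text{over }\Omega(u).$$

We use the following characterization [2]. A point is a local minimizer of a quadratic function on a convex polyhedron if and only if the gradient $g$ is nonnegative on the tangent cone and the Hessian form is nonnegative on the critical cone, which is the intersection of the tangent cone with $g^\perp$.

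Only finitely many tangent cones occur for our pieces. The critical cones are faces of them, determined by the signs of $g$ on finitely many generators. Hence $\Sigma$ has a semilinear graph. The second-order necessary conditions on each piece show that $\bar z\in\Sigma(0,0)$.

We claim that $H$ is positive on the nonzero vectors of every critical cone at every $z\in\Sigma(v,u)$. Suppose that $d\ne0$ is critical and $\langle Hd,d\rangle=0$. Let $I$ consist of the constraints active at $z$ whose gradients are orthogonal to $d$. These constraints are active at $\bar z$ and include a member of each pair.

The tangent cone contains a neighborhood of $d$ in $E_I$. Since $g$ is nonnegative there and vanishes at $d$, we get $g\perp E_I$. So this neighborhood lies in the critical cone, and $d$ minimizes the form $H$ on it. Thus $H$ is positive semidefinite and singular on $E_I$. Finally, $g$ is close to $\bar g$ and there are finitely many sets $I$. For sufficiently small boxes this forces $\bar g\perp E_I$, which contradicts (Q). The claim follows.

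In particular, all points of $\Sigma(v,u)$ are strict local minimizers. An infinite semilinear set contains a segment, and the objective is constant on a segment of local minimizers. So $\Sigma$ has finite values. Moreover, $\Sigma$ is lsc. Indeed, by the continuity properties of $\Omega$, minimizers of the perturbed problems over a small ball around a strict local minimizer converge to its center.

By Lemma 1, $\Sigma$ is stable in the mean at $(0,\bar z)$. Apply Theorem 2 with
$$h(p,z)=\big(\bar g+H(z-\bar z)-\nabla_zf(p,z),\ u(p)\big).$$
If $z\in\Sigma(h(p,z))$, then $z$ is feasible for (2), and the two objectives have the same gradient at $z$. They therefore have the same critical cones. On these finitely many cones $H$ is uniformly positive, and hence so is $\nabla^2_{zz}f(p,z)$ near $(\bar p,\bar z)$. Thus $z$ is a strict local minimizer of (2). This proves the first assertion.

Now assume (a). A set containing a member of each pair is critical exactly when all multipliers outside it vanish. So a critical set at a nearby local minimizer of a nearby objective is critical at $\bar z$. Positive definiteness and the existence of a negative direction both persist under small perturbations. Hence (Q) is inherited.

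Suppose that (Q) fails for $I$, and work in the new coordinates with $\bar z=0$. Choose a small $z^0\in E_I$ whose coordinates corresponding to active constraints outside $I$ are positive. Call a coordinate *biactive* if both members of its pair are active at $\bar z$. By local minimality, $\bar g$ is nonnegative on the biactive coordinates. So there is $\lambda\perp E_I$, arbitrarily close to $\bar g$, that is positive on all biactive coordinates in $I$.

Add a small quadratic polynomial to the objective, and then cut off the Taylor remainder in a small ball. This $C^2$-small change produces an objective that, near $z^0$ and up to a constant, equals
$$\langle\lambda,d\rangle+\tfrac12\langle Hd,d\rangle+|d|^4,\qquad d=z-z^0.$$
Let $e\in E_I$ be a unit null vector of the form $H$ restricted to $E_I$, and subtract $t\langle e,d\rangle$.

For small $t$ the objective increases strictly in each biactive coordinate in $I$. So all local minimizers near $z^0$ lie in $E_I$, where the objective is strictly convex. The only one is $z^0+(t/4)^{1/3}e$, and it is strict. This rules out (1) for any selection with $s(0)=z^0$. □

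*Example 1 (continued)* Here (a) holds and $H=2\,\mathrm{Id}$. By Theorem 4, the strict local minimizers are stable in the mean at the origin under every $C^2$ parameterization of $f$ and $F$.

The constant Jacobian in (b) cannot simply be omitted.

*Example 2* Minimize $(x-p_1)^2-y$ subject to $0\le y\perp y+4p_1x+p_2\ge0$. At $\bar p=0$ the constraints are affine, $\nabla_yF=1$, and (Q) holds at the origin. Eliminating $y$ gives the objective
$$\min\{(x-p_1)^2,\ (x+p_1)^2+p_2\}.$$
For $p=(t,\pm5t^2)$ with $t>0$, the only local minimizer has $x=\pm t$. A parameter change of $10t^2$ thus forces a displacement of at least $2t$, and (1) fails.

## 5 Quantitative Stability of Local Minimizers

The constants supplied by Theorem 1 are large. For minimization problems a different construction gives the right dependence on the number of branches.

**Theorem 5** *Let $\varphi_p:\mathbb R^n\to\mathbb R\cup\{\infty\}$, $p\in P$, have a common nonempty domain. Let $z_1,\dots,z_N:P\to\mathbb R^n$ be $L$-Lipschitz, and put $Z(p)=\{z_1(p),\dots,z_N(p)\}$. Let $K,L,c>0$ and assume:*

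- *(A) $\varphi_p-\varphi_{p'}$ is $K|p-p'|$-Lipschitz on the domain;*
- *(B) for each $p$ and each $x$ in a neighborhood of $Z(p)$, the function $\varphi_p+c|\cdot-x|^2$ has a minimizer $y$ with $\operatorname{dist}(y,Z(p))\le|y-x|/4$.*

*Then there is a random selection $s$ of $Z$ such that $\varphi_p(x)\ge\varphi_p(s(p))+\frac c2|x-s(p)|^2$ for all $x$ near $s(p)$, and (1) holds with*
$$\ell=100\,n^2N\,(L+K/c).$$

*Proof* Put $e_p(x)=\inf_y\{\varphi_p(y)+c|y-x|^2\}$ and $w_\sigma(p)=e_p(z_\sigma(p))$. We omit $p$ when it is fixed.

*Step 1: a test for local minimality.* Suppose that
$$w_\sigma\le w_\tau+\tfrac c2|z_\sigma-z_\tau|^2\quad\text{for all }\tau, \tag{5}$$
and write $z=z_\sigma$. For $x$ near $z$, take $y$ from (B), put $t=|y-x|$, and choose $\tau$ with $|y-z_\tau|\le t/4$. Then $|x-z_\tau|\le5t/4$, and so
$$w_\tau\le\varphi(y)+\tfrac1{16}ct^2=e(x)-\tfrac{15}{16}ct^2\le e(x)-\tfrac35c|x-z_\tau|^2. \tag{6}$$
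For $x=z$, (5) and (6) force $z_\tau=z$. Then $t\le t/4$, so $y=z$ and $\varphi(z)=w_\sigma$.

For general $x$ we now have $e(x)\le w_\sigma+c|x-z|^2$. Together with (5) and (6), this gives
$$\tfrac35|x-z_\tau|^2\le|x-z|^2+\tfrac12|z-z_\tau|^2.$$
If $x$ is close enough to $z$, this again forces $z_\tau=z$. By (6),
$$\varphi(x)\ge e(x)\ge\varphi(z)+\tfrac35c|x-z|^2.$$

*Step 2: the rule.* Let $Z_i(p)\subset\mathbb R$ be the set of $i$-th coordinates of the points of $Z(p)$, and put
$$\Phi_i^p(a)=\int_0^a\operatorname{dist}(r,Z_i(p))\,dr.$$
A *gap* is a bounded component of $\mathbb R\setminus Z_i(p)$. We use the letter $g$ both for a gap and for its length. Across a gap, $\Phi^p_i$ increases by $g^2/4$.

For $\theta$ uniform on $[0,1]^n$ define
$$W_\sigma(p)=w_\sigma(p)+2c\sum_{i=1}^n\theta_i\,\Phi_i^p(z_\sigma^i(p)).$$
Let $s(p)=z_\sigma(p)$, where $\sigma$ is the least index minimizing $W_\sigma(p)$. The added terms for two indices differ by at most $\frac c2|z_\sigma-z_\tau|^2$. Hence (5) holds, and Step 1 gives the growth assertion.

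*Step 3: comparison of two parameters.* Let $\delta=|p-p'|>0$. Let $\sigma$ be chosen at $p$ and $\tau$ at $p'$, and put $D=|z_\sigma(p)-z_\tau(p)|$. In Steps 3 and 4 we assume $D\ge L\delta$.

Write $x=z_\sigma(p)$ and $x'=z_\tau(p')$. By Step 1, $w_\sigma(p)=\varphi_p(x)$ and $w_\tau(p')=\varphi_{p'}(x')$. By the definition of $e$,
$$w_\tau(p)\le\varphi_p(x')+cL^2\delta^2,\qquad w_\sigma(p')\le\varphi_{p'}(x)+cL^2\delta^2.$$
Using (A), we obtain
$$[w_\tau-w_\sigma](p)-[w_\tau-w_\sigma](p')\le K\delta|x-x'|+2cL^2\delta^2\le(2K+2cL)\delta D.$$

Next, $\Phi_i(z_\tau^i)-\Phi_i(z_\sigma^i)$ is an integral whose integrand changes by at most $L\delta$ between $p$ and $p'$. Moving an endpoint by $r$ contributes at most $r^2/2$, because the integrand vanishes at the new endpoint. So the difference of the added terms changes by at most
$$2c(\sqrt n\,L\delta D+L^2\delta^2)\le4c\sqrt n\,L\delta D.$$
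Since $W_\tau(p')\le W_\sigma(p')$, we conclude that
$$W_\tau(p)-W_\sigma(p)\le\tfrac c2\,\eta D,\qquad \eta:=(4K/c+12\sqrt n\,L)\,\delta. \tag{7}$$

*Step 4: thresholds.* Fix $p$, a coordinate $i$ and all $\theta_j$ with $j\ne i$, and let $\theta_i$ range over $\mathbb R$. For a gap $g$ in coordinate $i$, subtract the minimum of $W$ over the points below $g$ from its minimum over the points above $g$. This difference is continuous and increases strictly from $-\infty$ to $\infty$. Let $\theta^g$ be its zero and put $t_g=|\theta_i-\theta^g|$. Since $\theta^g$ does not depend on $\theta_i$, we have $\mathbb P(t_g\le r)\le2r$.

Let $\mathcal G_i$ be the set of gaps between $z_\sigma^i(p)$ and $z_\tau^i(p)$. We claim that
$$\tfrac c2\sum_{g\in\mathcal G_i}g^2t_g\le W_\tau(p)-W_\sigma(p). \tag{8}$$
This is trivial if $\mathcal G_i$ is empty. By symmetry assume $z_\tau^i>z_\sigma^i$. Since $\sigma$ is a minimizer, $\theta^g\le\theta_i$ for every $g\in\mathcal G_i$.

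Keep $\tau$ fixed and regard $W_\tau-\min W$ as a function of the value $t$ of the $i$-th random coordinate. It is nonnegative and piecewise affine. For $t>\theta^g$ all minimizers lie below $g$. So for $t>\min_{\mathcal G_i}\theta^g$ its slope is at least the sum of $\frac c2g^2$ over the gaps $g\in\mathcal G_i$ with $\theta^g<t$. Integrating up to $\theta_i$ proves (8).

Put $\rho=2\sqrt n\,\eta$. Let $X_i$ be the total length of all gaps in coordinate $i$ that satisfy $gt_g\le\rho$. There are at most $N-1$ gaps, so $\mathbb EX_i\le2\rho(N-1)$. Every other gap satisfies $g<g^2t_g/\rho$. By (7) and (8),
$$|z_\sigma^i(p)-z_\tau^i(p)|\le X_i+\eta D/\rho=X_i+D/(2\sqrt n).$$
Taking Euclidean norms gives $D\le2\sum_iX_i$.

Whether or not $D\ge L\delta$, we therefore have $|s(p)-s(p')|\le2L\delta+2\sum_iX_i$. The expectation of the right-hand side is at most
$$2L\delta+8n^{3/2}(N-1)\eta\le100\,n^2N(L+K/c)\,\delta. \qquad\square$$

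*Example 3* The linear dependence on $N$ is optimal. Let $\varphi_p(x)=\min_{1\le\sigma\le N}(x-\sigma)^2-px$ on $\mathbb R$. The assumptions hold with $z_\sigma(p)=\sigma+p/2$, $L=1/2$, $K=1$ and $c=1/4$. The only local minimizer is $N+1$ for $p=2$ and $0$ for $p=-2$. Hence every random selection of local minimizers has $\ell\ge(N+1)/4$.

We finish with an arbitrary lsc semialgebraic function $\psi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ and a local minimizer $\bar x$ with $\psi(\bar x)<\infty$. This setting includes polynomial objectives under fixed polynomial complementarity constraints over the orthant, the Lorentz cone or the semidefinite cone. No constraint qualification or prox-regularity is assumed. Define the *growth modulus*
$$G(x,v)=\liminf_{y\to x,\ y\ne x}\frac{\psi(y)-\psi(x)-\langle v,y-x\rangle}{|y-x|^2}\in[-\infty,\infty].$$
Let $\mathcal N_\varepsilon$ be the set of pairs $(x,v)$ for which $|x-\bar x|$, $|v|$ and $|\psi(x)-\psi(\bar x)|$ are less than $\varepsilon$. A local minimizer of a function $\psi_0$ is *stable in the mean under tilts* if the strict local minimizers of $\psi_0-\langle w,\cdot\rangle$ are stable in the mean there, at $w=0$.

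**Theorem 6** *For such $\psi$ and $\bar x$ the following are equivalent.*

- *(i) There are $\gamma,\varepsilon>0$ such that $|G|>\gamma$ on $\mathcal N_\varepsilon$.*
- *(ii) There are $\ell,\varepsilon>0$ with the following property. If $(x_0,v_0)\in\mathcal N_\varepsilon$, $0\le t\le\varepsilon$, and $x_0$ is a strict local minimizer of $\psi-\langle v_0,\cdot\rangle+t|\cdot-x_0|^2$, then $x_0$ is stable in the mean under tilts of this function, with constant $\ell$.*

*Both hold if $(\partial\psi)^{-1}$ is isolatedly calm, with a common constant, at all points of its graph near $(0,\bar x)$. They imply that, for every $C^2$ function $g$ with $g(\bar p,\cdot)=0$, the strict local minimizers of $\psi+g(p,\cdot)$ are stable in the mean at $(\bar p,\bar x)$.*

*Proof* Put $\Gamma=\{(x,v)\in\mathcal N_\varepsilon\mid G(x,v)\ge-\gamma\}$. This is a bounded semialgebraic set. We use the following intermediate property.

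(C) For some $\gamma,\varepsilon,\kappa>0$ there are $\kappa$-Lipschitz maps $\zeta_1,\dots,\zeta_N:\mathbb R^n\to\mathbb R^n$ such that each $(x,v)\in\Gamma$ has $x=\zeta_\sigma(v)$ for some $\sigma$.

*Either (i) or isolated calmness implies (C).* Partition $\Gamma$ into finitely many semialgebraic $C^2$ manifolds on which $(x,v)\mapsto\psi(x)$ is $C^2$. Let $(x(t),v(t))$ be a $C^2$ curve in one of them. Under (i) we have $G>\gamma$ on $\Gamma$, so for each $t$ the function
$$r\mapsto\psi(x(r))-\langle v(t),x(r)\rangle-\gamma|x(r)-x(t)|^2$$
has a local minimum at $r=t$. Therefore
$$(\psi\circ x)'=\langle v,x'\rangle,\qquad(\psi\circ x)''-\langle v,x''\rangle\ge2\gamma|x'|^2.$$
Differentiating the first relation gives $\langle v',x'\rangle\ge2\gamma|x'|^2$, and hence $|x'|\le|v'|/(2\gamma)$. Under isolated calmness, a bound $|x'|\le\kappa_0|v'|$ is immediate for small $\varepsilon$, since $\Gamma\subset\operatorname{Gph}\partial\psi$.

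In either case the fibers of $\Gamma$ over $v$ contain no arc, so they are finite. By cell decomposition, $\Gamma$ is a finite union of graphs of $C^1$ maps with bounded derivatives over semialgebraic $C^1$ cells.

Kurdyka's theorem [10] states that a bounded semialgebraic set is a finite union of subsets, in each of which any two points are joined by a piecewise smooth curve of length at most a constant times their distance. Our maps are Lipschitz on these subsets. Extending them to Lipschitz maps on $\mathbb R^n$ gives (C).

*(C) implies (ii).* Let $(x_0,v_0)\in\mathcal N_\varepsilon$ and $0\le t\le\min\{\gamma/2,1/(4\kappa)\}$. Suppose that $x_0$ minimizes
$$\psi_0=\psi-\langle v_0,\cdot\rangle+t|\cdot-x_0|^2$$
on a closed ball $B$ centered at $x_0$. Strictness is not needed here. Define $z_\sigma(w)$ as the unique solution of
$$z=\zeta_\sigma(v_0+w-2t(z-x_0)).$$
These maps are $2\kappa$-Lipschitz. Keep only those with $z_\sigma(0)=x_0$. There is at least one, since $(x_0,v_0)\in\Gamma$.

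Let $\varphi_w$ equal $\psi_0-\langle w,\cdot\rangle$ on $B$ and $\infty$ elsewhere, and put $c=\min\{\gamma/2,1/(16\kappa)\}$. Let $y$ minimize $\varphi_w+c|\cdot-x|^2$. Comparison with $x_0$ shows that $y\to x_0$ and $\psi(y)\to\psi(x_0)$ as $(w,x)\to(0,x_0)$. For $(w,x)$ close to $(0,x_0)$, the point $y$ is thus interior to $B$, and
$$v=v_0+w-2t(y-x_0)-2c(y-x)$$
satisfies $G(y,v)\ge-(t+c)\ge-\gamma$. Hence $(y,v)\in\Gamma$, and $y=z_\sigma(w-2c(y-x))$ for one of the kept indices. It follows that
$$|y-z_\sigma(w)|\le4\kappa c|y-x|\le|y-x|/4.$$
Theorem 5 applies for small $w$, with $K=1$ and $L=2\kappa$. Its constant does not depend on $(x_0,v_0,t)$, which proves (ii).

*(C) implies the last assertion.* The case $(x_0,v_0,t)=(\bar x,0,0)$ above shows that $\Sigma(w)=\{x\mid G(x,w)\ge c/2\}$ is stable in the mean at $(0,\bar x)$. Apply Theorem 2 with $h=-\nabla_xg$. Since $\nabla^2_{xx}g$ is small near $(\bar p,\bar x)$, the selected points are strict local minimizers of $\psi+g(p,\cdot)$.

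*(ii) implies (i).* Put $\gamma=\min\{\varepsilon/2,1/(25\ell)\}$ and let $(x,v)\in\Gamma$. Then $x$ is the unique minimizer of
$$\psi_0=\psi-\langle v,\cdot\rangle+2\gamma|\cdot-x|^2$$
on some closed ball $B$ centered at $x$. The function
$$m(w)=\max_{y\in B}\{\langle w,y-x\rangle-\psi_0(y)+\psi_0(x)\}$$
is convex and semialgebraic, and $m(0)=0$. As $w\to0$, its maximizers $y$ satisfy $y\to x$ and $\psi(y)\to\psi(x)$. Outside a closed semialgebraic set $E$ of dimension less than $n$, the function $m$ is $C^2$, and the unique maximizer is $y(w)=x+\nabla m(w)$.

Consider the pairs $(w,y)$ such that $y$ is a strict local minimizer of $\psi_0-\langle w,\cdot\rangle$. They form a semialgebraic set with countable, hence finite, fibers over $w$. So this set has dimension at most $n$. Remove the graph of $y(\cdot)$ from it. The frontier of the remainder has dimension less than $n$, and we add the closure of its projection to $E$.

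For small $w\notin E$, the strict local minimizers near $(w,y(w))$ are now exactly the points of the graph of $y(\cdot)$. Also, up to a constant,
$$\psi_0-\langle w,\cdot\rangle=\psi-\langle v',\cdot\rangle+2\gamma|\cdot-y(w)|^2,\qquad v'=v+w-4\gamma(y(w)-x),$$
and $(y(w),v')\in\mathcal N_\varepsilon$. So (ii) applies at $y(w)$. For $w'$ near $w$, every value of the resulting selection either equals $y(w')$ or lies at least a fixed distance from $y(w)$. Thus $\|\nabla^2m(w)\|\le\ell$.

Almost every ray from the origin meets $E$ in finitely many points. For the unit direction $e$ of such a ray, integration gives $m(re)\le\ell r^2/2$ for small $r>0$. Choose finitely many such directions whose convex hull contains $\mathbb B(0,1/2)$. Convexity then yields $m(w)\le2\ell|w|^2$ for small $w$.

Taking $w=(y-x)/(4\ell)$ in the definition of $m$ gives
$$\psi_0(y)-\psi_0(x)\ge|y-x|^2/(8\ell)$$
for $y$ near $x$. Hence $G(x,v)\ge1/(8\ell)-2\gamma>\gamma$, which proves (i). □

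## 6 Conclusion

Local uniqueness is not needed for a Lipschitz implicit function theorem, once the solution may be chosen at random and its displacement is measured in expectation. For polyhedral inclusions with a finite-valued linearization, single-valuedness can be replaced by the existence of an lsc submapping. For local minimizers of the MPCCs in Theorem 4, it suffices to exclude singular positive semidefinite reduced Hessians.

These are existence results. We do not claim that the rules can be evaluated efficiently, and the selected minimizers need not be global. Example 2 shows that some restriction on moving constraints is necessary. We do not know whether a constant rank condition, together with regularity of the feasible set map, can replace assumptions (a) and (b).
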